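\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{problem*}{Problem}
\numberwithin{equation}{section}

\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Orb}{\mathcal O}
\newcommand{\Ric}{\mathcal R}

\title{A min--max theorem for the nearest positive-real system\\ in the energy norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distance from a standard linear system $\dot x=Ax+Bu$, $y=Cx+Du$ to the port-Hamiltonian systems, when all four matrices are perturbed and the perturbation is measured in the energy norm of the approximating system. Our main result is that, in the trace norm, this distance equals the supremum of the sum of the unstable closed-loop poles over all strictly proper passive loads with high-frequency gain at most one. For minimal systems it is also given by a frequency-domain formula. The case of distance zero is the positive real lemma. When $D+D^T\succ0$, we obtain a similar identity for arbitrary passive loads, and we deduce an exact formula for the worst-case instability of a system under unstructured norm-bounded dynamic uncertainty. We then show that the nearness problem is geodesically convex for every unitarily invariant norm, and that a minimal system has a unique nearest system in the Frobenius energy norm. In the trace and Frobenius energy norms, a globally $\varepsilon$-optimal system is found in a number of Newton steps that is polynomial in the dimensions and in $\log(1/\varepsilon)$, with no stability or minimality assumption.
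\end{abstract}

\section{Introduction}

This paper is about real linear time-invariant systems $\Sigma=(A,B,C,D)$,
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $n\ge1$ states, $m\ge1$ inputs and $m$ outputs. The system is \emph{positive real} (PR) if its transfer function $G(s)=C(sI-A)^{-1}B+D$ is analytic and satisfies $G(s)+G(s)^*\succeq0$ for $\real s>0$. For minimal systems, this property has two other classical descriptions. By the positive real lemma, the system has a quadratic storage function, that is, a port-Hamiltonian (PH) form \cite{AV,GS}. By the passivity theorem and its converse, no passive load creates a closed-loop pole in the open right half plane \cite{CH,KS}. These are yes-or-no statements. A model obtained from data or by reduction often fails them, and one then wants to know by how much it fails and what the smallest repair is.

Gillis and Sharma \cite{GS} posed the \emph{nearest PR system} problem, in which all the system matrices may be changed. They rewrote it as an optimization problem over PH forms and applied a fast gradient method. The outcome depends strongly on the initial point, and they left error bounds and global methods as open questions. The Hamiltonian eigenvalue methods of \cite{GT,FGL} are also local. If only $C$ is changed, the problem is convex and global optimality can be certified \cite{NVGU}, but the poles cannot move. Mehrmann and Van Dooren \cite{MVD} studied robustness in coordinates in which the storage function is $\frac12|x|^2$. They repair a nonpassive system starting from the smallest shift $(A-\xi I,B,C,D+\xi I)$ that makes it passive. This shift records only the worst violation of passivity.

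We keep the PH parametrization of \cite{GS}, but we measure the perturbation in the norm defined by the energy of the approximating system. The resulting distance does not depend on the state coordinates, and in the spectral norm it is the shift $\xi$. We show that in the trace norm the three descriptions of passivity become an identity between three numbers:
\begin{equation}\label{eq:intro}
\text{distance to PH systems}
=\sup_{\text{loads}}\ \sum_{\text{closed-loop poles }\lambda}(\real\lambda)_+
=\sup\sum_j\real s_j .
\end{equation}
The first supremum is over strictly proper passive loads with high-frequency gain at most one, and the first equality holds for every system \eqref{eq:sys} (Theorem~\ref{thm:main}). The second supremum is over finite families of points at which a Pick matrix of $G(s)+sI$ is negative definite, and the second equality holds for minimal systems (Theorem~\ref{thm:pick}). If $D+D^T\succ0$ and only $A$ is changed, the restrictions on the load disappear: \emph{the least total damping that makes a system passive equals the greatest total instability that a passive load can provoke} (Theorem~\ref{thm:all}). Corollary~\ref{cor:gain} is the corresponding quantitative form of the small-gain theorem.

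The sum of the unstable poles is the topological entropy of the closed loop. Upper bounds for entropy in terms of a metric are well known; see \cite{KMP} and its references. Its worst case over a polytope of matrices has been studied with linear matrix inequalities \cite{Chesi}. The new part of \eqref{eq:intro} is the converse: one constant metric on the state space of the plant gives the exact worst case over an infinite-dimensional family of loads. We are not aware of an earlier identity of this kind.

We also solve the nearness problem globally in the trace and Frobenius energy norms (Theorems~\ref{thm:convex} and~\ref{thm:alg}). We do not solve the problem of \cite{GS} in its original fixed-coordinate norm, and we do not treat descriptor systems.

Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:key} proves the min--max theorems. Section~\ref{sec:reform} gives the convex reformulation, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:ex} two examples.

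\section{Notation, preliminaries and problem definition}\label{sec:prelim}

We write $\sym X=\frac12(X+X^*)$ and $[X,Y]=XY-YX$. The trace, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\op$. We put $x_+=\max(x,0)$ and use the same notation for the positive part of a Hermitian matrix $S$. Recall that
\begin{equation}\label{eq:fan}
\tr S_+=\max\{\tr(ZS):0\preceq Z\preceq I\}.
\end{equation}
The \emph{instability} of a real square matrix $L$ is
\[
h(L)=\sum_i(\real\lambda_i(L))_+ .
\]
If $\Pi$ is the orthogonal projector onto the unstable invariant subspace of $L$, then $h(L)=\tr(\Pi L)=\tr(\Pi\sym L)$. Hence
\begin{equation}\label{eq:h}
\tr L\le h(L)\le\tr(\sym L)_+ .
\end{equation}

\subsection{Port-Hamiltonian systems}

Let $N=n+m$. We identify $\Sigma$ with the matrix
\[
M=\begin{bmatrix}A&B\\-C&-D\end{bmatrix}\in\R^{N,N}.
\]
For $T,H\in\R^{n,n}$ we put $\hat T=\diag(T,I_m)$ and $\check H=\diag(H,0_m)$. The change of state $x\mapsto Tx$ replaces $M$ by $M_T=\hat TM\hat T^{-1}$. We denote by $\Orb$ the set of all $M_T$ with $T$ invertible, and by $\overline\Orb$ its closure. Both sets are invariant under changes of state.

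A system admits a \emph{PH form} with energy $\frac12x^TQx$, $Q\succ0$, if
\[
M=(J-K)\hat Q,\qquad J^T=-J,\quad K\succeq0 .
\]
This is the form used in \cite{GS} for standard systems, with the blocks collected into matrices of order $N$. Such a system is PR \cite{GS}. If $Q=T^TT$, then the condition is equivalent to $\sym M_T\preceq0$.

\subsection{Nearest positive-real system problem}

Let $\|\cdot\|$ be a unitarily invariant norm. For $Q=T^TT\succ0$, the associated \emph{energy norm} is $\|\Delta\|_Q=\|\hat T\Delta\hat T^{-1}\|$. It does not depend on the choice of the factor $T$.

\begin{problem*}
Given $\Sigma$, solve
\begin{equation}\label{eq:problem}
d(\Sigma)=\inf\big\{\|M-(J-K)\hat Q\|_Q:\ J^T=-J,\ K\succeq0,\ Q\succ0\big\}.
\end{equation}
We write $d_1$ and $d_F$ when the underlying norm is $\|\cdot\|_1$ or $\|\cdot\|_F$.
\end{problem*}

There are two reasons for this choice of norm. First, a distance in fixed coordinates says little about $G$. Every asymptotically stable system with $\sym D\succeq0$ has realizations $(A,B/t,tC,D)$ that are arbitrarily close to PR systems, as one sees by deleting $B/t$.

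Second, the energy norm controls the input--output error. Let $\tilde M$ be a PH system with energy matrix $Q=T^TT$ and transfer function $\tilde G$, and let $\delta=\|M_T-\tilde M_T\|_\op$. The last diagonal block of $(sI-M_T)^{-1}$ is $(G(s)+sI)^{-1}$. Since $\sym\tilde M_T\preceq0$, the resolvent identity gives
\[
\big\|(G(s)+sI)^{-1}-(\tilde G(s)+sI)^{-1}\big\|_\op\le\frac{\delta}{\sigma(\sigma-\delta)}
\qquad\text{for }\sigma=\real s>\delta .
\]

\begin{lemma}\label{lem:fixed}
For fixed $Q=T^TT$, the minimum in \eqref{eq:problem} is $\|(\sym M_T)_+\|$. It is attained by the PH system
\begin{equation}\label{eq:repair}
\tilde M=M-\hat T^{-1}(\sym M_T)_+\hat T .
\end{equation}
\end{lemma}

\begin{proof}
We minimize $\|\Delta\|$ subject to $\sym(M_T-\Delta)\preceq0$. With decreasing orderings, the inequalities of Weyl and of Fan and Hoffman give $\lambda_i(\sym M_T)\le\lambda_i(\sym\Delta)\le\sigma_i(\Delta)$. Thus $\|\Delta\|\ge\|(\sym M_T)_+\|$, and $\Delta=(\sym M_T)_+$ is feasible.
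\end{proof}

\begin{lemma}\label{lem:compact}
Every $X\in\overline\Orb$ satisfies
\begin{equation}\label{eq:bounded}
\|X\|_F\le3\tr(\sym X)_++3\sqrt N\,\|M\|_F .
\end{equation}
Consequently $d(\Sigma)=\min_{X\in\overline\Orb}\|(\sym X)_+\|$. If $\Sigma$ is minimal, then the infimum in \eqref{eq:problem} is attained.
\end{lemma}

\begin{proof}
Let $S=\sym X$. We have $\tr X=\tr M$ and $\tr X^2=\tr M^2$. Therefore $\|S\|_1=2\tr S_+-\tr M$ and $\|X\|_F^2=2\|S\|_F^2-\tr M^2$, which gives \eqref{eq:bounded}. The sublevel sets of $\|(\sym X)_+\|$ in $\overline\Orb$ are thus compact.

If $\Sigma$ is minimal and $M_{T_k}$ converges, then $T_kA^iB$ and $CA^iT_k^{-1}$ converge for all $i$. By controllability and observability, $T_k$ and $T_k^{-1}$ converge. Hence $\Orb$ is closed.
\end{proof}

\subsection{Passive loads}

A \emph{passive load} is a PH system of any order, with input $-y$ and output $u$. We always choose its state $z$ so that its energy is $\frac12|z|^2$. A passive load without feedthrough then has the form
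\begin{equation}\label{eq:load}
\dot z=A_0z-B_0y,\qquad u=B_0^Tz,\qquad\sym A_0\preceq0 .
\end{equation}
It is \emph{lossless} if $\sym A_0=0$, and we call it a \emph{unit load} if $\|B_0\|_\op\le1$. By the positive real lemma, the transfer functions of unit loads are the strictly proper real rational PR functions $G_0$ with $\lim_{s\to\infty}sG_0(s)\preceq I$.

The state matrix of the closed loop formed by \eqref{eq:sys} and \eqref{eq:load} is
\begin{equation}\label{eq:closed}
L=\mathcal BM\mathcal B^T+\diag(0_n,A_0),\qquad\mathcal B=\diag(I_n,B_0).
\end{equation}
Replacing $M$ by $M_T$ changes $L$ by a similarity. By continuity, the spectrum of $L$ is unchanged when $M$ is replaced by any $X\in\overline\Orb$.

\section{Key results for the distance to positive-real systems}\label{sec:key}

In this section we prove \eqref{eq:intro}. The main task is to turn an optimal energy into a destabilizing load. The optimality condition will say that one block of a certain commutator vanishes. The following lemma shows that a lossless load can then cancel the whole commutator. Its first step is similar to the matrix lemma in Rantzer's proof of the Kalman--Yakubovich--Popov lemma \cite{Rantzer}.

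\begin{lemma}\label{lem:completion}
Let $\Omega$ be a skew-symmetric matrix and $\Pi$ an orthogonal projector on $\R^n\oplus\R^r$. Suppose that their leading $n\times n$ blocks satisfy $0\prec\Pi_{11}\prec I$ and $[\Omega,\Pi]_{11}=0$. Then there is a skew-symmetric $J_0\in\R^{r,r}$ such that $\Omega+\diag(0_n,J_0)$ commutes with $\Pi$.
\end{lemma}

\begin{proof}
The matrix $Y=[\Omega,\Pi]$ is symmetric, and
\begin{equation}\label{eq:tangent}
\Pi Y+Y\Pi=Y,\qquad\Pi Y\Pi=0 .
\end{equation}
The block $W=\Pi_{12}$ has full row rank, because $WW^T=\Pi_{11}-\Pi_{11}^2\succ0$. Put $W^\dagger=W^T(WW^T)^{-1}$. The $(1,1)$ block of the first identity in \eqref{eq:tangent} shows that $Y_{12}W^T$ is skew-symmetric. Hence
\[
J_1=W^\dagger Y_{12}-(W^\dagger Y_{12})^T-W^\dagger(Y_{12}W^T)(W^\dagger)^T
\]
is skew-symmetric and satisfies $WJ_1=Y_{12}$. Adding $\diag(0,J_1)$ to $\Omega$ leaves $Y_{11}$ unchanged and subtracts $WJ_1$ from $Y_{12}$. We may therefore assume that $Y=\diag(0,Y_{22})$.

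The $(1,2)$ block of the first identity in \eqref{eq:tangent} now gives $WY_{22}=0$. Thus the skew-symmetric matrix $[\Pi,Y]$ has the form $\diag(0,J_2)$. By \eqref{eq:tangent}, $[[\Pi,Y],\Pi]=-Y$, so $\Omega+\diag(0,J_2)$ commutes with $\Pi$.
\end{proof}

The norm of $J_0$ may be very large. We therefore need a continuity property of $h$ that is uniform in the skew-symmetric part. It follows from Henrici's resolvent estimate \cite{Henrici}.

\begin{lemma}\label{lem:uniform}
Let $L_k$ and $\Delta_k$ be sequences of real matrices of a fixed order $q$, with $\|\sym L_k\|_F\le b$ and $\Delta_k\to0$. Then $h(L_k+\Delta_k)-h(L_k)\to0$.
\end{lemma}

\begin{proof}
The strictly upper triangular part of a complex Schur form of $L_k$ has Frobenius norm at most $\sqrt2\,b$. Fix $\eta>0$. If $s$ is at distance at least $\eta$ from the spectrum of $L_k$, a finite Neumann series gives
\[
\|(sI-L_k)^{-1}\|_\op\le\sum_{i=0}^{q-1}(\sqrt2\,b)^i\eta^{-i-1}.
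\]
For large $k$ and all $t\in[0,1]$, the eigenvalues of $L_k+t\Delta_k$ therefore lie in the union of the open discs of radius $\eta$ around those of $L_k$. Each component of this union has diameter at most $2q\eta$, and the number of eigenvalues in it does not depend on $t$. Hence $|h(L_k+\Delta_k)-h(L_k)|\le2q^2\eta$.
\end{proof}

We can now prove the main result. We minimize over an orbit closure, as in \cite{KN,HM}, and we use the standard dilation of a positive contraction to a projector \cite{Halmos}.

\begin{theorem}\label{thm:main}
For every system $\Sigma$ of the form \eqref{eq:sys},
\[
d_1(\Sigma)=\sup\{h(L):\ L\text{ is the closed loop of $\Sigma$ with a unit load}\}.
\]
The supremum is unchanged if it is restricted to lossless loads of order $n+2m$ with $B_0=[I_m\ \ 0]^T$.
\end{theorem}

\begin{proof}
Take a unit load and any $X\in\Orb$, and form \eqref{eq:closed} with $X$ in place of $M$. Then $\sym L\preceq\mathcal B(\sym X)\mathcal B^T$. Moreover, $0\preceq Z\preceq I$ implies $0\preceq\mathcal B^TZ\mathcal B\preceq I$. By \eqref{eq:fan} and \eqref{eq:h}, $h(L)\le\tr(\sym X)_+$. The supremum is thus at most $d_1(\Sigma)$. We prove the reverse inequality in three steps.

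\emph{Step 1: a smoothed problem.} For $\tau\ge1$, let $\phi(x)=\tau^{-1}\log(1+e^{\tau x})$. Then $\phi'(x)=(1+e^{-\tau x})^{-1}\in(0,1)$, and
\begin{equation}\label{eq:soft}
x_+\le\phi(x)\le x_++\frac1\tau,\qquad
x\phi'(x)\ge x_+-\frac1\tau,\qquad
|x|\sqrt{\phi'(x)(1-\phi'(x))}\le\frac1\tau .
\end{equation}
By \eqref{eq:bounded}, the function $\tr\phi(\sym X)$ has a minimizer $X$ on $\overline\Orb$. It satisfies $\tr(\sym X)_+\le\tr(\sym M)_++N$, so $\|X\|_F\le b$ with $b$ independent of $\tau$.

Write $X=S+\Omega$ with $S$ symmetric and $\Omega$ skew-symmetric, and put $Z=\phi'(S)$. Then $0\prec Z\prec I$, and $Z$ commutes with $S$. For symmetric $H$, the curve $e^{t\check H}Xe^{-t\check H}$ lies in $\overline\Orb$, and its symmetric part has derivative $[\check H,\Omega]$ at $t=0$. Optimality gives
\[
0=\tr(Z[\check H,\Omega])=\tr(\check H[\Omega,Z]).
\]
Since $[\Omega,Z]$ is symmetric, its leading $n\times n$ block is zero.

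\emph{Step 2: the load.} Define the symmetric orthogonal matrix $U$ and the projector $\Pi$, both of order $2N$, by
\[
U=\begin{bmatrix}Z^{1/2}&(I-Z)^{1/2}\\(I-Z)^{1/2}&-Z^{1/2}\end{bmatrix},
\qquad\Pi=U\diag(I_N,0_N)U .
\]
The leading $N\times N$ blocks of $\Pi$ and $[\diag(\Omega,0_N),\Pi]$ are $Z$ and $[\Omega,Z]$. Lemma~\ref{lem:completion} therefore applies with $r=m+N=n+2m$. It gives a skew-symmetric $J_0$ such that
\[
\Omega_0=\diag(\Omega,0_N)+\diag(0_n,J_0)
\]
commutes with $\Pi$. We take the lossless unit load $A_0=J_0$, $B_0=[I_m\ \ 0]^T$. Its closed loop with $X$ is $L=\Omega_0+\diag(S,0_N)$, and its closed loop with $M$ has the same spectrum.

\emph{Step 3: the instability.} The skew-symmetric matrix $U\Omega_0U$ is block diagonal. Hence
\[
ULU=\begin{bmatrix}L_1&W\\W&L_2\end{bmatrix},
\]
where $\sym L_1=ZS$, $\sym L_2=(I-Z)S$ and $W=SZ^{1/2}(I-Z)^{1/2}$. By \eqref{eq:h}, \eqref{eq:soft} and Lemma~\ref{lem:compact},
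\[
h(\diag(L_1,L_2))\ge\tr L_1=\tr(ZS)\ge\tr S_+-N/\tau\ge d_1(\Sigma)-N/\tau .
\]
We also have $\|W\|_\op\le1/\tau$ and $\|\sym\diag(L_1,L_2)\|_F\le b$. Lemma~\ref{lem:uniform} gives $\liminf_{\tau\to\infty}h(L)\ge d_1(\Sigma)$.
\end{proof}

We next express the distance through the transfer function alone. Let $s_1,\dots,s_k$ be points of the open right half plane that are not eigenvalues of $A$, and let $u_1,\dots,u_k\in\C^m$. The \emph{Pick matrix} of $G(s)+sI$ for these data is
\[
\mathcal P=\left[\frac{u_i^*\big(G(s_i)^*+G(s_j)\big)u_j}{\bar s_i+s_j}+u_i^*u_j\right]_{i,j=1}^k .
\]

\begin{theorem}\label{thm:pick}
If $\Sigma$ is minimal, then
\[
d_1(\Sigma)=\sup\Big\{\sum_{j=1}^k\real s_j:\ \mathcal P\prec0\Big\},
\]
where the supremum is over all such finite families, and the empty family has value zero.
\end{theorem}

\begin{proof}
Suppose that $\mathcal P\prec0$. Choose any state coordinates, and let $S=\sym M$ in these coordinates. Put $x_j=(s_jI-A)^{-1}Bu_j$ and $y_j=G(s_j)u_j$, and let $V$ have the columns $v_j=(x_j,u_j)$. Since $Mv_j=(s_jx_j,-y_j)$, we have
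\[
2V^*SV=\Lambda^*\Gamma+\Gamma\Lambda,\qquad\Lambda=\diag(s_j),\quad\Gamma=V^*V-\mathcal P\succ V^*V .
\]
It follows that $\sum_j\real s_j=\tr(SV\Gamma^{-1}V^*)$ and $0\preceq V\Gamma^{-1}V^*\preceq I$. By \eqref{eq:fan}, $\sum_j\real s_j\le\tr S_+$. The coordinates were arbitrary, so the supremum is at most $d_1(\Sigma)$.

For the converse, fix $B_0=[I_m\ \ 0]^T\in\R^{m+N,m}$ and let $A_0$ be any real matrix of order $m+N$. Then \eqref{eq:closed} is the closed loop of the system $(M,[0\ \ I_m]^T,[0\ \ I_m],0)$ with an arbitrary compensator of order $N$. This system is minimal by the Hautus test. An observer-based compensator can therefore make the eigenvalues of $L$ simple and different from those of $A$. This property is the nonvanishing of a polynomial in the entries of $A_0$, so it holds on a dense set. By Theorem~\ref{thm:main} and continuity, we can choose $A_0$ with this property, with $\sym A_0\prec0$, and with $h(L)$ arbitrarily close to $d_1(\Sigma)$.

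Let $s_j$ be the eigenvalues of $L$ with positive real part, let $(x_j,z_j)$ be eigenvectors, and put $u_j=B_0^Tz_j$. Then $z_j\ne0$ and $s_jz_j=A_0z_j-B_0G(s_j)u_j$. Consequently
\[
\mathcal P_{ij}=-z_i^*(I-B_0B_0^T)z_j+\frac{z_i^*(A_0+A_0^T)z_j}{\bar s_i+s_j}.
\]
The first term defines a negative semidefinite matrix. The quadratic form of the second at $c\ne0$ is $\int_0^\infty\zeta^*(A_0+A_0^T)\zeta\,dt$, where $\zeta(t)=\sum_jc_jz_je^{-s_jt}$. It is negative because the $s_j$ are distinct. Thus $\mathcal P\prec0$ and $\sum_j\real s_j=h(L)$.
\end{proof}

The bound on the gain of the load corresponds to the weight of the port variables in the norm. Indeed, unit loads for $\Sigma^\gamma=(A,\gamma B,\gamma C,\gamma^2D)$ give the same closed loops as loads for $\Sigma$ with $\|B_0\|_\op\le\gamma$. We now let $\gamma\to\infty$, so that only $A$ is perturbed. Assume that $D+D^T\succ0$, and define the \emph{least total damping}
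\[
d_A(\Sigma)=\inf\big\{\tr(RQ):\ R\succeq0,\ Q\succ0,\ (A-RQ,B,C,D)\text{ is PH with energy }\tfrac12x^TQx\big\}.
\]
We also define the Riccati expression
\[
\Ric(M)=\sym A+\tfrac12(B-C^T)(D+D^T)^{-1}(B-C^T)^T .
\]
It is the Schur complement of the block $-\sym D$ in $\sym M$.

\begin{theorem}\label{thm:all}
If $D+D^T\succ0$, then the closed loop $L$ of $\Sigma$ with any passive load is well posed, and
\[
\sup_{\text{passive loads}}h(L)=d_A(\Sigma)=\inf_T\tr\Ric(M_T)_+=\lim_{\gamma\to\infty}d_1(\Sigma^\gamma).
\]
The supremum is unchanged if it is restricted to lossless loads \eqref{eq:load} of order $n+2m$.
\end{theorem}

\begin{proof}
For $Q=T^TT$, the constraint in the definition of $d_A$ reads $\sym M_T\preceq\diag(TRT^T,0)$, that is, $\Ric(M_T)\preceq TRT^T$. Since $\tr(RQ)=\tr(TRT^T)$, the second equality follows.

Consider a passive load with feedthrough $D_0$. If $u=-D_0Du$, then $u^TDu=-(Du)^TD_0(Du)\le0$, so $u=0$. Thus the loop is well posed. In the coordinates given by $T$, passivity of the load yields
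\begin{equation}\label{eq:diss}
\frac12\frac{d}{dt}\big(|x|^2+|z|^2\big)\le x^T\dot x-u^Ty
=\begin{bmatrix}x\\u\end{bmatrix}^TM_T\begin{bmatrix}x\\u\end{bmatrix}\le x^T\Ric(M_T)x .
\end{equation}
Hence $\sym L\preceq\diag(\Ric(M_T),0)$, and \eqref{eq:h} gives $h(L)\le d_A$. Together with Theorem~\ref{thm:main}, this shows that $d_1(\Sigma^\gamma)\le\sup h(L)\le d_A$. It remains to prove that $d_1(\Sigma^\gamma)\to d_A$.

Let $\gamma\ge1$ and $\Gamma=\diag(I_n,\gamma I_m)$. The matrix of $\Sigma^\gamma$ is $\Gamma M\Gamma$. By Lemma~\ref{lem:compact}, some $X\in\overline\Orb$, with $S=\sym X$, satisfies $\tr(\Gamma S\Gamma)_+=d_1(\Sigma^\gamma)$. The matrix $W=\Gamma^{-1}(\Gamma S\Gamma)_+\Gamma^{-1}$ satisfies
\[
W\succeq0,\qquad W\succeq S,\qquad\tr W_{11}+\gamma^2\tr W_{22}=d_1(\Sigma^\gamma)\le d_A .
\]
In particular $\tr S_+\le d_A$, so $\|X\|_F\le b:=3d_A+3\sqrt N\|M\|_F$. With $\eta=2d_A/\gamma$, we have
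\[
S\preceq W\preceq\diag\big((1+\gamma^{-1})W_{11},(1+\gamma)W_{22}\big)\preceq\diag\big((1+\gamma^{-1})W_{11},\eta I\big).
\]
Let $\mu=\lambda_{\min}(\sym D)$. We take a Schur complement and use $(\sym D)^{-1}-(\sym D+\eta I)^{-1}\preceq\eta\mu^{-2}I$. This gives
\[
\Ric(X)\preceq(1+\gamma^{-1})W_{11}+\eta\mu^{-2}S_{12}S_{12}^T .
\]
Since $\Ric$ is continuous on $\overline\Orb$, we conclude that
\begin{equation}\label{eq:rate}
d_A\le\tr\Ric(X)_+\le d_1(\Sigma^\gamma)+\frac{d_A}{\gamma}\Big(1+\frac{2b^2}{\mu^2}\Big).
\end{equation}
The last term tends to zero as $\gamma\to\infty$.
\end{proof}

\begin{corollary}\label{cor:gain}
Let $A\in\R^{n,n}$ and $B,C^T\in\R^{n,m}$ be arbitrary. Let $L_\Delta$ be the closed loop of $\dot x=Ax+Bw$, $v=Cx$ with $w=\Delta v$, where $\Delta$ is a real, finite-dimensional, asymptotically stable time-invariant system. Then
\[
\sup_{\|\Delta\|_{H^\infty}\le1}h(L_\Delta)
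=\frac12\inf_{Q\succ0}\tr\Big(Q^{-1/2}\big(A^TQ+QA+QBB^TQ+C^TC\big)Q^{-1/2}\Big)_+ .
\]
\end{corollary}

\begin{proof}
In the variables $u=(w+v)/\sqrt2$ and $y=(w-v)/\sqrt2$, the plant is the system $\Sigma=(A-BC,\sqrt2B,-\sqrt2C,I)$. Computing $\Ric$ shows that the right-hand side is $d_A(\Sigma)$.

Stable hidden modes of $\Delta$ do not affect $h$. By the bounded real lemma \cite{AV}, $\Delta$ has a minimal realization with $\frac12\frac d{dt}|z|^2\le\frac12(|v|^2-|w|^2)=-u^Ty$. Thus \eqref{eq:diss} holds, and $h(L_\Delta)\le d_A(\Sigma)$.

Conversely, a load \eqref{eq:load} with $\sym A_0\prec0$ becomes
\[
\dot z=(A_0-B_0B_0^T)z+\sqrt2B_0v,\qquad w=\sqrt2B_0^Tz-v .
\]
This system is asymptotically stable and satisfies the same dissipation inequality, so its gain is at most one. By Theorem~\ref{thm:all} and continuity, such loads bring $h$ arbitrarily close to $d_A(\Sigma)$.
\end{proof}

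\begin{remark}
Inequality \eqref{eq:diss} also holds for linear time-varying loads that are passive with storage $\frac12|z|^2$. By Liouville's formula and \eqref{eq:fan}, volumes of every dimension then grow at exponential rate at most $d_A$. So time variation of this kind cannot increase the worst-case instability.
\end{remark}

\section{Reformulation as a geodesically convex problem}\label{sec:reform}

By Lemma~\ref{lem:fixed}, problem \eqref{eq:problem} amounts to minimizing
\[
\mathcal F(Q)=\|(\sym M_{Q^{1/2}})_+\|\qquad\text{over }Q\succ0 .
\]
Any two positive definite matrices are joined by a \emph{geodesic} $Q(t)=T^Te^{2tH}T$ with $H$ symmetric. Geodesic convexity of entropy and dimension bounds as functions of a metric is known \cite{KHG,LKHGY}, and plurisubharmonic functions on $\Orb$ are a classical tool for balancing \cite{HM}. We apply these ideas to $\mathcal F$.

We first record a formula for the second derivative. Let
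\[
X(t)=e^{t\check H}Xe^{-t\check H}=S(t)+\Omega(t)
\]
be split into its symmetric and skew-symmetric parts. Then
\[
Y:=X'=[\check H,X],\qquad S'=[\check H,\Omega],\qquad\Omega'=[\check H,S].
\]
Let $\psi$ be real analytic near the spectrum of $S$, and let $g(t)=\tr\psi(S(t))$. At a given $t$, we use an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_i$. Let $w_{ij}=\psi'[\lambda_i,\lambda_j]$ be the divided differences of $\psi'$. The derivative of the matrix function $\psi'$ at $S$ multiplies the $(i,j)$ entry by $w_{ij}$. Therefore
\[
g''=\sum_{i,j}w_{ij}(S'_{ij})^2+\tr\big(\psi'(S)[\check H,[\check H,S]]\big).
\]
The last term equals $\sum w_{ij}(\lambda_i-\lambda_j)^2\check H_{ij}^2=\sum w_{ij}(\Omega'_{ij})^2$. Since $w$ is symmetric, we obtain
\begin{equation}\label{eq:hess}
g''=\sum_{i,j}w_{ij}\big((S'_{ij})^2+(\Omega'_{ij})^2\big)=\sum_{i,j}w_{ij}Y_{ij}^2 .
\end{equation}

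\begin{theorem}\label{thm:convex}
\begin{enumerate}
\item For every system \eqref{eq:sys} and every unitarily invariant norm, $\mathcal F$ is convex along geodesics. In particular, each of its local minimizers is global.
\item If $\Sigma$ is minimal, then exactly one system $\tilde M=(J-K)\hat Q$ attains $d_F(\Sigma)$. Its transfer function depends only on $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The proof of Lemma~\ref{lem:fixed} shows that $\Psi(X)=\|(\sym X)_+\|$ is the distance from $X\in\C^{N,N}$ to a convex cone. So $\Psi$ is convex, and $\zeta\mapsto\Psi(e^{\zeta\check H}M_Te^{-\zeta\check H})$ is subharmonic on $\C$. By unitary invariance this function depends only on $\real\zeta$, so it is convex on $\R$. Its value at $t\in\R$ is $\mathcal F(Q(t))$.

2. A minimizer exists by Lemma~\ref{lem:compact}. For fixed $Q$, the system \eqref{eq:repair} is the only optimal one, since it is a Euclidean projection onto a convex set. Join two optimal matrices $Q(0)$ and $Q(1)$ by a geodesic, and take $X=M_T$ above. By part 1, $g(t)=\frac12\|S(t)_+\|_F^2$ is constant on $[0,1]$.

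As $S(t)$ is analytic, its rank is locally constant outside a finite subset of $[0,1]$. Near any other $t$ we have $g=\tr\psi(S)$, where $\psi(x)=x^2/2$ near the positive eigenvalues and $\psi=0$ near the others. Then $\psi'(S)=S_+$ and all $w_{ij}\ge0$. Since $g''=0$, formula \eqref{eq:hess} gives $w_{ij}S'_{ij}=w_{ij}\Omega'_{ij}=0$. These equations say that $(S_+)'=0$ and $[\check H,S_+]=0$.

By continuity, $e^{-t\check H}S(t)_+e^{t\check H}$ is constant on $[0,1]$. Hence \eqref{eq:repair} gives the same system at both ends. The last claim follows because the problem is invariant under changes of state and all minimal realizations of $G$ are similar.
\end{proof}

\section{Algorithmic solution to the problem}\label{sec:alg}

We now compute $d_1$ and $d_F$ by a path-following method. We use self-concordance \cite{NN}, whose theory on manifolds is developed in \cite{HNW}. The idea of combining regularized Newton steps with a bound on the distance to an approximate minimizer comes from scaling algorithms \cite{AGLOW,BFGOWW}.

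Since $d$ is homogeneous in $M$, we assume that $\|M\|_F\le1$. Let $p=1$ for the trace norm and $p=2$ for the Frobenius norm. Put
\[
f(X)=\tr\big((\sym X)_+\big)^p,\qquad f^*=\inf_\Orb f=d(\Sigma)^p\le N .
\]
Fix $\varepsilon\in(0,1)$ and let $\ell=\log(2N/\varepsilon)$. All implied constants below are absolute.

\subsection{Smoothing}

Define
\[
\psi(x)=\min_{v>x_+}\big(v^p-\log v-\log(v-x)\big),\qquad F_\tau(X)=\tr\psi(\tau\sym X).
\]
The function $\psi$ is real analytic, $\psi''>0$, and
\begin{equation}\label{eq:psi}
|\psi(x)-x_+^p|\le3+2\log(1+|x|).
\end{equation}
For the upper bound, take $v=x_++1/(1+|x|)$. For the lower bound, write $v=x_++r$ and use $v^p\ge x_+^p+r^p$, $\max(v,v-x)\le(1+|x|)(1+r)$ and $r^p-2\log(1+r)\ge-1$.

Moreover, $\rho=(\psi'')^{-1/2}$ is $1$-Lipschitz. Indeed, $\psi$ is the infimal convolution of $v^p-\log v$ and $-\log(-y)$. The corresponding functions $\rho_1(v)$ and $\rho_2(y)$ are $1$-Lipschitz, since $\rho_2=|y|$ and $\rho_1$ is $v$ or $v/\sqrt{1+2v^2}$. Differentiating the optimality condition gives $\rho^2=\rho_1^2+\rho_2^2$ and $\rho'=(\rho_1^3\rho_1'+\rho_2^3\rho_2')/\rho^3$, so $|\rho'|\le1$.

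\begin{lemma}\label{lem:sc}
Let $H$ be symmetric and $g(t)=F_\tau(e^{t\check H}Xe^{-t\check H})$. Then $g$ is convex. If $g''(0)+\|H\|_F^2=1$, then
\[
\tfrac12g''(0)\le g''(t)\le2g''(0)\qquad\text{for }0\le t\le\tfrac1{16}.
\]
\end{lemma}

\begin{proof}
Replacing $X$ by $\tau X$, we may take $\tau=1$. Convexity follows from \eqref{eq:hess}. We first show that
\begin{equation}\label{eq:dd}
\psi'[x,y,z]^2\le\psi'[x,y]\,\psi'[y,z]\,\psi'[x,z].
\end{equation}
By symmetry and continuity, assume that $x<y<z$. Rescale the variable so that $\rho(y)=1$. Put $a=y-x$, $b=z-y$, $u=\psi'(y)-\psi'(x)$ and $v=\psi'(z)-\psi'(y)$. Integrating $\psi''=\rho^{-2}$ gives $u\ge a/(1+a)$, and $u\le a/(1-a)$ if $a<1$. Thus $|1/u-1/a|\le1$, and likewise $|1/v-1/b|\le1$. The number
\[
c=\frac1{ub}-\frac1{va}
=\frac1b\Big(\frac1u-\frac1a\Big)+\frac1a\Big(\frac1b-\frac1v\Big)
=\frac1u\Big(\frac1b-\frac1v\Big)+\frac1v\Big(\frac1u-\frac1a\Big)
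\]
therefore satisfies $c^2\le(1/a+1/b)(1/u+1/v)$. Since $\psi'[x,y,z]=uvc/(a+b)$, this is \eqref{eq:dd}.

Write $\|V\|_w^2=\sum w_{ij}V_{ij}^2$, so that $g''=\|Y\|_w^2=\|S'\|_w^2+\|\Omega'\|_w^2$. In invariant form, $g''=\langle Y,\mathrm D\psi'(S)[Y]\rangle$. Differentiating gives
\[
g'''=2\sum_{i,j}w_{ij}Y_{ij}[\check H,Y]_{ij}
+\sum_{i,j,k}\psi'[\lambda_i,\lambda_k,\lambda_j]\,Y_{ij}\big(S'_{ik}Y_{kj}+Y_{ik}S'_{kj}\big).
\]
We use the inequality $\sum|P_{ij}U_{ik}V_{kj}|\le\|P\|_F\|U\|_F\|V\|_F$. By \eqref{eq:dd}, the second sum is at most $2\|Y\|_w^2\|S'\|_w$ in absolute value.

For the first sum, let $q=(w_{ij}/w_{kj})^{1/2}$. Then \eqref{eq:dd} gives $|q-1/q|\le|\lambda_i-\lambda_k|\sqrt{w_{ik}}$, so $q\le1+|\lambda_i-\lambda_k|\sqrt{w_{ik}}$. Hence
\[
w_{ij}|\check H_{ik}|\le\sqrt{w_{ij}w_{kj}}\,\big(|\check H_{ik}|+\sqrt{w_{ik}}\,|\Omega'_{ik}|\big).
\]
The term with $Y\check H$ is treated in the same way. The first sum, including its factor $2$, is thus at most $4\|Y\|_w^2(\|H\|_F+\|\Omega'\|_w)$ in absolute value. With $r=(g''+\|H\|_F^2)^{1/2}$, we obtain
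\[
|g'''|\le\big(6\sqrt{g''}+4\|H\|_F\big)g''\le8rg''.
\]
It follows that $|r'|\le4r^2$ and $r(t)\le1/(1-4t)$. Since $\int_0^{1/16}8r\,dt\le\log(16/9)<\log2$, Gronwall's inequality completes the proof.
\end{proof}

\subsection{Distance to an approximate minimizer}

Let $\beta(\tau)=N(3+2\log(8N\tau))$. Let $\bar\tau$ be the smallest of $1,2,4,\dots$ with $\bar\tau\ge8\beta(\bar\tau)/\varepsilon^2$, and put $\beta=\beta(\bar\tau)$. Then $\log\bar\tau=O(\ell)$ and $\beta=O(N\ell)$.

For $X\in\Orb$, the proof of Lemma~\ref{lem:compact} gives $\|\sym X\|_\op\le3N+2f(X)$. By \eqref{eq:psi}, for $1\le\tau\le\bar\tau$ we have
\[
|F_\tau-\tau^pf|\le N\big(3+2\log(\tau(4N+2f))\big)\le\beta+f/2\qquad\text{on }\Orb .
\]
Since $f^*\le\beta$, the gap $e_\tau=F_\tau-\inf_\Orb F_\tau$ satisfies
\begin{equation}\label{eq:gap}
\tfrac12\tau^p(f-f^*)-3\beta\le e_\tau\le2\tau^p(f-f^*)+3\beta .
\end{equation}

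\begin{lemma}\label{lem:radius}
There is an absolute constant $c_0$ such that $\kappa=c_0n^{3/2}\ell\ge11$ has the following property. If $1\le\tau\le\bar\tau$, $X\in\Orb$ and $e_\tau(X)\le67\beta$, then $e_\tau(e^{\check H}Xe^{-\check H})\le\frac12$ for some symmetric $H$ with $\|H\|_F\le\kappa$.
\end{lemma}

\begin{proof}
By the polar decomposition and orthogonal invariance, there is a symmetric $H_0$ such that $X^0=e^{\check H_0}Xe^{-\check H_0}$ has $e_\tau(X^0)\le\frac14$. By \eqref{eq:gap} and \eqref{eq:bounded}, both $X$ and $X^0$ have Frobenius norm at most $b=O(\beta)$. We choose orthonormal state coordinates in which $\check H_0=\diag(a_1,\dots,a_N)$.

Let $\theta>0$. Sort the $a_i$ and cut the list into clusters at every gap larger than $2\theta$. Translate the clusters so that each of these gaps becomes $\theta$, keeping fixed the cluster that contains $0$. The new values $a_i'$ satisfy $|a_i'|\le2n\theta$, and they define a matrix $\check H$ with $\|H\|_F\le2n^{3/2}\theta$. Put $X^1=e^{\check H}Xe^{-\check H}$.

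If $i$ and $j$ are in the same cluster, then $X^1_{ij}=X^0_{ij}$. If they are in different clusters and $a_i>a_j$, then $\theta\le a_i'-a_j'\le a_i-a_j-\theta$. In this case
\[
|X^1_{ij}|\le e^{-\theta}|X^0_{ij}|,\qquad|X^1_{ji}|\le e^{-\theta}|X_{ji}| .
\]
So $X^1$ is within $2be^{-\theta}$ of the block diagonal part $P$ of $X^0$ defined by the clusters.

The matrix $P$ is an average of orthogonal conjugates of $X^0$, and $F_\tau$ is convex on $\R^{N,N}$. Hence $F_\tau(P)\le F_\tau(X^0)$. Convexity of $\psi$ and \eqref{eq:psi} give $|\psi'(x)|=O(1+x^2)$, so $F_\tau$ has Lipschitz constant $e^{O(\ell)}$ on the ball of radius $3b$. A choice $\theta=O(\ell)$ therefore gives $F_\tau(X^1)\le F_\tau(X^0)+\frac14$.
\end{proof}

\subsection{The algorithm}

At a point $X$, write $g_H(t)=F_\tau(e^{t\check H}Xe^{-t\check H})$. Then $g_H'(0)$ is linear in the symmetric matrix $H$, and $g_H''(0)$ is a nonnegative quadratic form given by \eqref{eq:hess}. The regularized Newton decrement is
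\begin{equation}\label{eq:newton}
\delta=\max\{-g_H'(0):\ g_H''(0)+\|H\|_F^2=1\}.
\end{equation}
A maximizer is obtained from one positive definite linear system of order $n(n+1)/2$.

\begin{algorithm}[ht]
\caption{Nearest PH system in the energy norm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $M$ with $\|M\|_F\le1$, $p\in\{1,2\}$, $\varepsilon\in(0,1)$.
\ENSURE A PH system $\tilde M$ and its energy matrix $Q$.
\STATE $T=I_n$.
\FOR{$\tau=1,2,4,\dots,\bar\tau$}
\WHILE{the decrement \eqref{eq:newton} at $X=M_T$ is at least $1/(4\kappa)$}
\STATE $T=e^{H/(8\kappa)}T$, where $H$ is the maximizer in \eqref{eq:newton}.
\ENDWHILE
\ENDFOR
\STATE Return $Q=T^TT$ and the system $\tilde M$ in \eqref{eq:repair}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\Sigma$ be any system \eqref{eq:sys} with $\|M\|_F\le1$, and consider the trace or the Frobenius energy norm. In exact arithmetic, Algorithm~\ref{alg} stops after $O\big(Nn^3\log^4(2N/\varepsilon)\big)$ Newton steps. It returns a PH system with $\|M-\tilde M\|_Q\le d(\Sigma)+\varepsilon$.
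\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sc}, the maximizer in \eqref{eq:newton} satisfies $g_H(t)\le g_H(0)-\delta t+t^2$ on $[0,\frac1{16}]$. Each step therefore decreases $F_\tau$ by at least $1/(64\kappa^2)$.

We claim that $\delta\ge1/(4\kappa)$ whenever $1<e_\tau(X)\le67\beta$. Take the direction given by Lemma~\ref{lem:radius}, and normalize it so that $g_H''(0)+\|H\|_F^2=1$. Let $t_1$ be the first positive time with $g_H(t_1)=g_H(0)-\frac12$. Then $t_1\|H\|_F\le\kappa$, and $g_H'\le0$ on $[0,t_1]$ by convexity. If $t_1\le2\kappa$, then $\delta\ge1/(2t_1)\ge1/(4\kappa)$. Otherwise $\|H\|_F<\frac12$ and $g_H''(0)>\frac34$, so Lemma~\ref{lem:sc} gives
\[
\delta\ge-g_H'(0)\ge\int_0^{1/16}g_H''(t)\,dt\ge\frac3{128}\ge\frac1{4\kappa}.
\]
This proves the claim.

By \eqref{eq:gap}, the first stage starts with $e_1\le67\beta$. A stage that starts with $e_\tau\le67\beta$ takes $O(\beta\kappa^2)$ steps and ends with $e_\tau\le1$. Then \eqref{eq:gap} gives $\tau^p(f-f^*)\le8\beta$, and the next stage starts with $e_{2\tau}\le67\beta$. There are $O(\ell)$ stages, and after the last one $f-f^*\le\varepsilon^2\le\varepsilon^p$. Lemma~\ref{lem:fixed} completes the proof.
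\end{proof}

\begin{remark}
It was observed numerically in \cite{GS} that a slightly perturbed PH system can often be repaired at a smaller cost than that of undoing the perturbation. In the energy norm this always holds, up to $\varepsilon$. For every PH system $M_0$ with energy matrix $Q_0$, the output of Algorithm~\ref{alg} satisfies $\|M-\tilde M\|_Q\le\|M-M_0\|_{Q_0}+\varepsilon$. By \eqref{eq:rate}, applying the algorithm to a rescaling of $\Sigma^\gamma$ also approximates the worst-case instabilities in Theorem~\ref{thm:all} and Corollary~\ref{cor:gain}.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{A negative capacitor}

Let $G(s)=-1/s$. Its realization $(0,1/t,-t,0)$ is within $1/t$ of a PR system in fixed coordinates, for every $t>0$. For $t=1$,
\[
M=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\tilde M=M-M_+=\frac12\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad
\tilde G(s)=\frac{s}{2s+1}.
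\]
This repair has cost $1$. The unit load $A_0=0$, $B_0=1$ gives $L=M$ and $h(L)=1$, which certifies that $d_1=1$. The Pick matrix of one point is negative exactly when $|s_1|<1$, in agreement with Theorem~\ref{thm:pick}. Since $\Omega=0$, the point $Q=1$ is stationary for the Frobenius norm. By Theorem~\ref{thm:convex}, $\tilde M$ is the unique nearest PH system in that energy norm.

\subsection{A first-order uncertain system}

For $\dot x=ax+bw$, $v=cx$, Corollary~\ref{cor:gain} gives
\[
\sup_{\|\Delta\|_{H^\infty}\le1}h(L_\Delta)=\inf_{q>0}\Big(a+\frac{qb^2+c^2/q}{2}\Big)_+=(a+|bc|)_+ .
\]
A dynamic uncertainty may create many unstable poles. Their sum never exceeds the instability produced by the worse of the two static gains $\Delta=\pm1$.

\section{Conclusion and further research}

For standard systems, measuring perturbations in the energy norm makes the nearest PR system problem independent of coordinates and globally solvable. In the trace norm, its value is the worst instability that a unit passive load can produce. This turns the positive real lemma, the converse passivity theorem and the small-gain theorem into exact quantitative statements.

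Several questions remain. We have no frequency-domain formula for $d_F$. For descriptor systems the energy is only semidefinite, so a different norm is needed on the algebraic variables. Finally, Theorem~\ref{thm:alg} counts Newton steps in exact arithmetic with conservative step lengths. We have not analyzed rounding errors or tested the method numerically.

\end{document}
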